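# Balanced Curl Descent: Sign-Diverse Plasticity Breaks a Speed Limit of Gradient Learning in Wide Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Synapses in the brain differ in the sign of their plasticity. Ninou, Kadmon and Cayco-Gajic modelled this by *curl descent*, in which some synapses move up the gradient, and found that learning can survive it. We prove that flipped signs can also achieve what no positive learning rates can. We consider a two-layer tanh student and a random tanh teacher, without biases and of large polynomial width, with inputs uniform on a sphere in high dimension $M$. A run is called stable if its training error and the norm of its learning-rate-weighted tangent kernel, on training and test inputs, stay bounded. For every small fixed $\epsilon$, stable gradient descent with arbitrary nonnegative per-synapse learning rates needs $M^{\Omega(\log^2(1/\epsilon))}$ updates to reach test error $\epsilon$, even if the rates adapt and features are learned. Curl descent is stable and needs **one** full-batch update on polynomially many samples. Its signs are drawn before training, with tuned probabilities that depend only on the norm of each hidden neuron's incoming weights. For such sign rules, with small initial hidden weights and zero initial readout, we determine the exact exponent of the learning time. It falls in steps as the flipped fraction approaches one half. The advantage concerns the number of updates, not the number of samples.

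## 1 Introduction

Normative theories of synaptic plasticity usually take gradient descent as the ideal and judge a biological rule by how well it approximates that ideal (Richards and Kording, 2023). From this viewpoint, a synapse whose plasticity has the wrong sign is a defect. Yet Hebbian and anti-Hebbian synapses coexist in many circuits.

Ninou et al. (2025) introduced curl descent to study this tension. They showed that flipping the sign of some updates produces non-gradient dynamics, and they computed when the solutions of a linear network remain locally stable. Their simulations of tanh networks sometimes converged faster than gradient descent. This led them to suggest that sign diversity might have a function.

A faster learning curve does not settle that question, because a better choice of positive learning rates might do equally well. The relevant competitor is the whole class of rules in which each synapse descends its own gradient, at any rate and with any form of adaptation. Here we ask whether sign diversity can outperform this entire class. In a wide tanh student-teacher model it can, by an arbitrarily large power of the input dimension.

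**Contributions.**

- We prove a speed limit for stable rules with nonnegative per-synapse rates that learn a wide random tanh teacher. It holds for every student width and allows feature learning (Theorem 1).
- We show that curl descent, with tuned readout signs and polynomial width and sample size, learns the teacher up to any fixed polynomial degree in one update. It then remains stable and drives the training error to zero (Theorem 2).
- For sign rules based on weight norms, at small initial scale and zero initial readout, we give matching bounds on the learning time as a function of the flipped fraction (Theorem 3).
- For any fixed inputs in general position, we construct label-independent signs with which a wide enough network removes almost all of its training error at each update (Theorem 4).

All results are analytical. The proofs are in the Supplementary Material.

## 2 The fastest mode limits the speed of learning

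Let $f_\theta$ be a network, $y$ a target and $r=y-f_\theta$ the residual. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, where $\mu$ is the input distribution. A subscript $n$ refers to the empirical distribution $\mu_n$ of the training inputs. The test error is $\|r\|^2$ and the loss is $\mathcal L=\frac12\|r\|_n^2$.

**Per-synapse rules.** We study updates

$$\theta_{t+1}=\theta_t-H_t\nabla\mathcal L(\theta_t),\qquad H_t\text{ diagonal}.\tag{1}$$

The rule is *sign-coherent* if all entries of every $H_t$ are nonnegative. The rates may depend on the weights, the history and even the teacher. This class contains gradient descent, layerwise learning rates, AdaGrad, RMSProp and sign descent.

**Gain and stability.** To first order, update (1) multiplies the residual by $I-K$, where $K$ is the integral operator with kernel

$$K_{\theta,H}(x,x')=\sum_\nu H_{\nu\nu}\,\partial_\nu f_\theta(x)\,\partial_\nu f_\theta(x').\tag{2}$$

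Here $\nu$ runs over synapses. An eigenvalue outside $[0,2]$ amplifies errors, so the fastest mode limits the learning rate.

The *gain* $\Lambda_t$ of update $t$ is the largest operator norm of $K_{\theta,H_t}$, on $L^2(\mu)$ or $L^2(\mu_n)$, for $\theta$ on the segment $[\theta_t,\theta_{t+1}]$. Fix a constant $\Lambda\ge2$. A run is *stable* if

$$\Lambda_t\le\Lambda\quad\text{and}\quad\|r_t\|_n\le\Lambda\qquad\text{at each of its updates.}$$

The constant may be large, and the loss need not decrease.

For a sign-coherent rule, every term of (2) is positive semidefinite. A mode shared by all synapses therefore accumulates gain and forces the other modes to be slow. With both signs present, the shared mode can cancel.

## 3 A nonlinear student-teacher framework

Let $\mu$ be uniform on the sphere of radius $\sqrt M$ in $\mathbb R^M$, so that inputs are white. With $\sigma=\tanh$, the student is

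$$f_\theta(x)=\sum_{i=1}^N a_i\,\sigma(w_i\cdot x).$$

The teacher $y$ has the same form, with $N^\star$ hidden neurons and independent weights $w_i^\star\sim\mathcal N(0,I/M)$ and $a_i^\star\sim\mathcal N(0,1/N^\star)$.

**Error plateaus.** Let $P_j$ project onto the spherical harmonics of degree $j$, and define $P_{\le k}$, $P_{\ge k}$ and $P_{>k}$ accordingly. Only odd degrees occur. For odd $k$, the quantity $\|P_{\ge k}y\|^2$ tends to a constant $E_k$ as dimension and teacher width grow. These constants satisfy

$$E_1>E_3>E_5>\cdots\to0,\qquad E_k\ge e^{-C\sqrt k},\tag{3}$$

with $C$ absolute (Supplementary Material A). To push the test error below $E_k$, the student must learn components of degree at least $k$.

**Curl descent with norm-based signs.** Initialize $w_i\sim\mathcal N(0,g^2I/M)$ for a fixed scale $g>0$. The readout starts at zero or from independent weights $a_i\sim\mathcal N(0,1/N)$. A *norm-based sign rule* is a function $s:(0,\infty)\to[-1,1]$. Each hidden neuron independently receives a permanent sign $d_i$ with

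$$\mathbb P(d_i=\pm1\mid w_i)=\tfrac12\bigl(1\pm s(|w_i|)\bigr).$$

Both layers are then trained with the rule of Ninou et al. (2025), at one constant learning rate $\eta>0$:

$$\Delta w_i=\eta\,a_i\,\langle r,\sigma'(w_i\cdot x)\,x\rangle_n,\qquad \Delta a_i=\eta\,d_i\,\langle r,\sigma(w_i\cdot x)\rangle_n.\tag{4}$$

The weights are not renormalized. The training inputs are i.i.d. from $\mu$, and the inputs, teacher and initial student are independent. The flipped fraction is $\alpha=\mathbb P(d_i=-1)$.

"With high probability" means with probability tending to one as $M\to\infty$. We write $o(1)$ for terms that tend to zero in probability, uniformly in $t$. Positive constants $c,C,p$ may depend on the fixed parameters, but not on $M$ or the widths.

## 4 Analytical results

### 4.1 Toy example: a three-neuron readout

Suppose the residual has two modes. Let three frozen hidden neurons have activities $h_\pm=(1,\pm\omega)$ and $h_0=(1,0)$ in these modes, with $\omega$ small. For any nonnegative readout rates, $K_{22}\le\omega^2K_{11}$. At constant stable rates, the slow mode needs of order $\omega^{-2}$ updates or more.

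Now give $h_\pm$ the rate $1/(2\omega^2)$ and give $h_0$ the negative rate $1-\omega^{-2}$. Then $K=I$, and one update learns every target. The flipped synapse cancels the overshoot of the other two in the shared mode.

Large networks raise two further problems. The lower bound must survive arbitrary movement of the features. The cancellation must work in many degrees at once, using only signs $\pm1$.

### 4.2 Large networks

**Sign-coherent plasticity obeys a speed limit.**

**Theorem 1.** *Fix an odd $k\ge3$ and $0<\epsilon<E_k$. There are $p,c>0$ with the following property. Let $N^\star\ge M^p$. Let the student have any width and any initial weights independent of the teacher, with $\|f_0\|\le M$. With high probability, for all training sets and all sign-coherent runs, $\|y-f_T\|^2\le\epsilon$ implies*

$$\sum_{t<T}\Lambda_t\|r_t\|_n\ \ge\ c\,M^{(k-2)/2}.\tag{5}$$

*If every update also satisfies $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\kappa\,\nabla\mathcal L(\theta_t)^\top H_t\nabla\mathcal L(\theta_t)$ for a fixed $\kappa>0$, then*

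$$\|r_0\|_n^2\sum_{t<T}\Lambda_t\ \ge\ c\,\kappa\,M^{k-2}.\tag{6}$$

*Thus a stable run needs $\Omega(M^{(k-2)/2})$ updates, and $\Omega(M^{k-2})$ updates under this sufficient-decrease condition.*

The proof rests on an inequality that holds at every point of weight space. A synapse cannot acquire overlap with the high-degree part of the teacher without acquiring a much larger linear component. Linear functions span only $M$ dimensions, so with nonnegative rates these components add up to a large gain.

**Curl descent learns in one update.**

**Theorem 2.** *Fix $g>0$, an odd $k$ and $\delta\in(0,2)$, and let $n=\lceil M^{k+\delta}\rceil$. For large $M$ there are a norm-based sign rule $s$ and a number $\eta_0$, depending only on $M,g,k$, with the following property. If $N\ge M^p$ for a large enough constant $p$, $N^\star\ge M$ and $\eta=\eta_0/N$, then with high probability:*

*(a) The run (4) is stable for all time, with $\Lambda_t\le1+o(1)$. Its training error decreases geometrically to zero.*

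*(b) From the first update on, the student has learned every degree up to $k$:*

$$\sup_{t\ge1}\ \bigl\|f_t-f_0-P_{\le k}(y-f_0)\bigr\|=o(1).$$

The signs use no information about the teacher's weights or the training data. The sample size is within a factor $O(M^\delta)$ of the dimension of the space being learned. Together, the two theorems give our main result.

**Corollary (separation).** *There is an absolute constant $c>0$ such that, for every sufficiently small fixed $\epsilon>0$, the following holds for some $p$ and $k$. Draw the teacher and the initial student independently from the teacher distribution, with a common width $N\ge M^p$, and take $n=M^{k+1}$ samples. With high probability:*

- *every stable sign-coherent run needs at least $M^{c\log^2(1/\epsilon)}$ updates to reach test error $\epsilon$;*
- *curl descent with the signs and learning rate of Theorem 2 is stable, and its test error is at most $\epsilon$ at every $t\ge1$.*

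**The speed-up is governed by balance.** How evenly must the two signs be mixed?

**Theorem 3.** *Fix an odd $k$. There is $g_0>0$ such that the following holds for every fixed $g\in(0,g_0)$, $\epsilon\in(E_{k+2},E_k)$, $\delta\in(0,2)$ and $\beta>0$ with $2\beta\notin\mathbb Z$. Start the readout at zero. Let $n=\lceil M^{k+\delta}\rceil$, $N^\star\ge M$ and $N\ge M^p$ with $p$ large enough, and put*

$$q=\min\{\,2\lfloor2\beta\rfloor+1,\ k\,\}.$$

*(a) Some norm-based sign rule with $|1-2\alpha|\ge M^{-\beta}$ and some learning rate give, with high probability, a stable run that reaches test error $\epsilon$ within $CM^{k-q}$ updates.*

*(b) For every norm-based sign rule with $|1-2\alpha|\ge M^{-\beta}$, with high probability, no learning rate gives a stable run that reaches test error $\epsilon$ in fewer than $cM^{k-q}$ updates.*

For $k=7$, for example, the phase diagram is:

| Constraint $\lvert1-2\alpha\rvert\ge M^{-\beta}$ | Optimal number of updates |
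|---|---|
| $0<\beta<1/2$ | $\Theta(M^6)$ |
| $1/2<\beta<1$ | $\Theta(M^4)$ |
| $1<\beta<3/2$ | $\Theta(M^2)$ |
| $\beta>3/2$ | $\Theta(1)$ |

Plain gradient descent attains the first phase, with $\Theta(M^{k-1})$ updates. A fixed flipped fraction other than one half improves on this by at most a constant factor. Each further factor $M^{-1/2}$ of balance allows one more degree to be cancelled and saves a factor $M^2$.

In the linear theory of Ninou et al. (2025), one half is the largest flipped fraction of the readout compatible with stability. Here the polynomial speed-up appears in a shrinking window around that same value.

### 4.3 Structured inputs

For the training error, isotropy is unnecessary if the signs may depend on the inputs.

**Theorem 4.** *Fix $M$, $g>0$ and $n\ge3$ inputs of norm at most $\sqrt M$, any three of which are linearly independent. There are a function $s:\mathbb R^M\to[-1,1]$ and a number $\eta_0$ with the following property. Draw the signs with $\mathbb E[d_i\mid w_i]=s(w_i)$, start the readout at zero, and take $\eta=\eta_0/N$. With probability tending to one as $N\to\infty$, simultaneously for all labels with $\|y\|_n\le1$ and all $t$,*

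$$\|r_{t+1}\|_n\le16N^{-1/4}\,\|r_t\|_n.$$

One fixed pattern of signs therefore acts on the training error almost as a Gauss–Newton step does, whatever the labels.

## 5 Related work

**Curl descent.** The learning rule, and the question of whether sign diversity is useful, come from Ninou et al. (2025). Their theory concerns local stability in linear networks, and their evidence for acceleration is numerical. We know of no earlier theorem separating sign-diverse from sign-coherent plasticity in a nonlinear network.

**Spectral bias.** Kernel methods on high-dimensional spheres learn polynomials one degree at a time, both in sample size (Ghorbani et al., 2021) and in training time (Ghosh et al., 2022). The $M^{k-1}$ time scale of plain gradient descent is the one found in the latter work. We borrow from these papers the splitting of a kernel matrix into a low-degree part and a multiple of the identity. Our control of finite width follows the usual lazy-training argument (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019). Theorem 1 uses no such approximation.

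**Preconditioning.** Spectral bias can be removed by natural gradients (Zhang et al., 2019), by spectral preconditioners (Ma and Belkin, 2017; Geifman et al., 2024; Jiang et al., 2026), or by redesigning the activation function (Simon et al., 2022). These methods mix information across synapses or examples, or they change the neurons. Rule (4) only multiplies individual updates by fixed signs. Shoji et al. (2024) represent loss-decreasing rules as natural gradient descent in a suitable metric. Our results show that the signs cannot be replaced by a positive *diagonal* metric of bounded gain.

**Signed combinations.** Peng and Waldron (2002) showed that sufficiently many generic rank-one matrices sum to the identity with signed weights. This is the linear algebra behind the toy example and Theorem 4. Cancelling low-order terms by a signed mixture of scales is the idea of Richardson extrapolation and of higher-order density estimators (Schucany and Sommers, 1977). Bai and Lee (2020) use random signs to suppress the linearized part of a network. Negative step sizes also appear in meta-learning (Bernacchia, 2021) and in second-order optimization (Shea and Schmidt, 2024).

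**Lower bounds for gradient methods.** Small correlations between gradients and targets underlie many hardness results (e.g. Shamir, 2018). Wojtowytsch and E (2020) combine energy dissipation with approximation bounds to show that gradient flow can be slow, and our proof of (6) uses dissipation in the same way. Our additional ingredient is the comparison with the linear mode, which applies to all nonnegative rates and fails for signed ones.

## 6 Discussion

In a wide tanh student-teacher model, fast and stable learning with rules of the form (1) requires both signs of plasticity, and fixed signs in the readout are enough. The mechanism resembles the balance of excitation and inhibition (van Vreeswijk and Sompolinsky, 1996). Two large contributions nearly cancel, and the remainder responds quickly.

This bears on how plasticity is interpreted. For the rule of Theorem 2 with $k\ge3$ and zero initial readout, the flipped fraction tends to one half. The cosine between the first update and the negative gradient is $O(M^{1-k})$ (Supplementary Material D.4). An experiment that measured this alignment would find almost none, although that update accomplishes what takes gradient descent polynomially many.

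The results have several limitations. First, the sign probabilities are finely tuned, and we do not give a process that would tune them. Second, the upper bounds need large width, and the hidden features move very little. Third, the advantage comes from tolerating a large learning rate on a large batch. We prove no saving in samples or arithmetic, and we do not explain the saddle-related acceleration that Ninou et al. observed in narrow networks. Fourth, Theorem 1 concerns two-layer tanh networks without biases, and it does not exclude short schedules that contain steps of very large gain. A natural next question is whether a local form of metaplasticity can find and maintain the balanced state.

## References

- Y. Bai and J. D. Lee (2020). Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*.
- A. Bernacchia (2021). Meta-learning with negative learning rates. *ICLR*.
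- L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- S. Du, X. Zhai, B. Póczos and A. Singh (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- A. Geifman, D. Barzilai, R. Basri and M. Galun (2024). Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. *TMLR*. arXiv:2307.14531.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49. arXiv:1904.12191.
- N. Ghosh, S. Mei and B. Yu (2022). The three stages of learning dynamics in high-dimensional kernel methods. *ICLR*. arXiv:2111.07167.
- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
- S. Jiang, A. Voronin, E. Cyr and B. Southworth (2026). On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162.
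- S. Ma and M. Belkin (2017). Diving into the shallows: A computational perspective on large-scale shallow learning. *NeurIPS*.
- H. Ninou, J. Kadmon and N. A. Cayco-Gajic (2025). Curl descent: Non-gradient learning dynamics with sign-diverse plasticity. *NeurIPS*. arXiv:2510.02765.
- I. Peng and S. Waldron (2002). Signed frames and Hadamard products of Gram matrices. *Linear Algebra and its Applications* 347.
- B. Richards and K. Kording (2023). The study of plasticity has always been about gradients. *Journal of Physiology* 601.
- W. Schucany and J. Sommers (1977). Improvement of kernel type density estimators. *JASA* 72.
- O. Shamir (2018). Distribution-specific hardness of learning neural networks. *JMLR* 19.
- B. Shea and M. Schmidt (2024). Don't be so positive: Negative step sizes in second-order methods. arXiv:2411.11224.
- L. Shoji, K. Suzuki and L. Kozachkov (2024). Is all learning (natural) gradient descent? arXiv preprint.
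- J. Simon, S. Anand and M. DeWeese (2022). Reverse engineering the neural tangent kernel. *ICML*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- C. van Vreeswijk and H. Sompolinsky (1996). Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science* 274.
- S. Wojtowytsch and W. E (2020). Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. *IEEE Transactions on Artificial Intelligence* 1.
- G. Zhang, J. Martens and R. Grosse (2019). Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*.

# Supplementary Material

## A Harmonic expansion of tanh networks

### A.1 Notation

The harmonics of degree $j$ form a space of dimension $B_j\sim M^j/j!$. We have $B_1=M$, and $B_j$ is nondecreasing in $j$. Let $Y_j(x)\in\mathbb R^{B_j}$ list an orthonormal basis. Let $z$ be one coordinate of $x\sim\mu$, with orthonormal polynomials $Q_j$, so that $Q_1(z)=z$. The addition theorem states that

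$$Y_j(x)\cdot Y_j(x')=\sqrt{B_j}\,Q_j(x\cdot x'/\sqrt M),\qquad |Y_j(x)|^2=B_j.$$

In particular, $Q_j(z)^2\le B_j$.

Write $w=\gamma\hat w$ with $|\hat w|=1$, and $\sigma_w(x)=\sigma(w\cdot x)$. Define

$$c_j(\gamma)=\mathbb E[\sigma(\gamma z)Q_j(z)],\qquad \tau_k(\gamma)=\sum_{j\ge k}c_j(\gamma)^2=\mathbb E\,\sigma(\gamma z)^2-\sum_{j<k}c_j(\gamma)^2.$$

Then $c_j=0$ for even $j$, and $\tau_1\le1$. For every harmonic $u$ of degree $j$,

$$P_j\sigma_w=c_j(\gamma)\,Q_j(\hat w\cdot x),\qquad \langle\sigma_w,u\rangle=c_j(\gamma)\,B_j^{-1/2}\,u(\sqrt M\hat w).\tag{7}$$

Hence, for rotation-invariant random $w$ and any fixed $u\in L^2(\mu)$,

$$\mathbb E\langle\sigma_w,u\rangle^2=\sum_j\frac{\mathbb E\,c_j(\gamma)^2}{B_j}\,\|P_ju\|^2.\tag{8}$$

The $l$-th derivative of $\gamma\mapsto\sigma(\gamma z)$ is $z^l\sigma^{(l)}(\gamma z)$. Its $L^2$ norm is bounded uniformly in $\gamma$ and $M$. By the Leibniz rule and Cauchy–Schwarz,

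$$\Bigl|\frac{d^l}{d\gamma^l}\sum_j\chi_j\,c_j(\gamma)^2\Bigr|\le C_l\qquad\text{for all }\gamma\ge0\text{ and all }\chi_j\in[-1,1].\tag{9}$$

As $M\to\infty$, $z$ converges in law and with all moments to a standard Gaussian $Z$, and $Q_j$ converges coefficientwise to the normalized Hermite polynomial. So $c_j$, $\tau_k$ and all their derivatives converge pointwise to their Gaussian counterparts $\bar c_j$ and $\bar\tau_k$. We set $E_k=\bar\tau_k(1)$.

### A.2 Coefficients of tanh

**Lemma 1.** *For odd $j$, the functions $\bar c_j^{\,2}$ and $\bar\tau_j$ are smooth on $[0,\infty)$, are positive and analytic on $(0,\infty)$, and vanish at $0$ to order exactly $2j$. Moreover, (3) holds.*

*Proof.* Smoothness follows by differentiating under the expectation. Analyticity follows by moving $\gamma$ into the Gaussian density. Gaussian integration by parts and the Fourier transform of $\sigma'=\operatorname{sech}^2$ give

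$$|\bar c_j(\gamma)|=\frac{\gamma^j}{\sqrt{j!}}\int_{\mathbb R}\xi^{j-1}e^{-\gamma^2\xi^2/2}\,\frac{\xi}{2\sinh(\pi\xi/2)}\,d\xi.$$

The integral is finite and positive for every $\gamma\ge0$. This proves the claims about $\bar c_j^{\,2}$.

The quantity $\bar\tau_j(\gamma)$ is the squared $L^2$ distance from $\sigma(\gamma Z)$ to the polynomials of degree less than $j$. It is at most $C\gamma^{2j}$ by Taylor's theorem, and at least $\bar c_j(\gamma)^2$. This gives its order at $0$.

The $E_k$ are tails of a convergent series whose odd terms are positive. Finally, restrict the integral with $j=k$ to $[\sqrt k,\sqrt k+1]$ and use $k!\le e\,k^{k+1/2}e^{-k}$. This yields $E_k\ge\bar c_k(1)^2\ge e^{-C\sqrt k}$. ∎

### A.3 Random networks

**Lemma 2.** *Let $y$ have $N^\star\ge M$ neurons with independent weights $w_i\sim\mathcal N(0,g^2I/M)$ and $a_i\sim\mathcal N(0,1/N^\star)$. For fixed odd $j$,*

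$$\|P_jy\|^2=\bar c_j(g)^2+o(1),\qquad\|P_{\ge j}y\|^2=\bar\tau_j(g)+o(1).$$

*If $N^\star\ge M^{j+2}$, then $\|P_jy\|_\infty\le C\sqrt M$ with high probability.*

*Proof.* Let $P$ be either projection and put $\Gamma_{ii'}=\langle P\sigma_{w_i},\sigma_{w_{i'}}\rangle$, so that $\|Py\|^2=\sum a_ia_{i'}\Gamma_{ii'}$. The diagonal sum has variance at most $3/N^\star$. Its mean $\mathbb E\Gamma_{11}$ tends to the stated limit, by (9) and because $|w_1|\to g$. The off-diagonal sum has mean zero and variance at most $2\,\mathbb E\Gamma_{12}^2\le2/M$, by (8).

Now fix $x$. Given the $w_i$, the value $P_jy(x)$ is a centered Gaussian with variance at most

$$v(x)=\frac1{N^\star}\sum_iQ_j(\hat w_i\cdot x)^2.$$

The summands are independent, lie in $[0,B_j]$ and have mean one. Chernoff's bound gives $\mathbb P(v(x)>2)\le e^{-N^\star/(3B_j)}\le e^{-cM^2}$.

Take a net of the sphere with angular mesh $1/(2j)$ and at most $e^{CM}$ points. A union bound shows that $|P_jy|\le C'\sqrt M$ on the net, with high probability. On a great circle, a harmonic $u$ of degree $j$ is a trigonometric polynomial of degree at most $j$. By Bernstein's inequality its angular derivative is at most $j\|u\|_\infty$. Thus $\|u\|_\infty$ is at most twice the maximum of $|u|$ on the net. ∎

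### A.4 Random inputs

Let $V$ be the span of the harmonics of odd degree at most $k$. Let $G_j$ be the $n\times n$ matrix with entries $Y_j(x_m)\cdot Y_j(x_{m'})/B_j$. We use two published results.

- *Matrix Chernoff bound* (Tropp, 2012). Consider $n$ i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $D$. For $0<t\le1$, their average differs from $I$ by more than $t$ in operator norm with probability at most $2De^{-nt^2/(3D)}$.
- *Gram matrix bound* (Ghorbani et al., 2021, Proposition 3 of the arXiv version). If $j$ and $\delta'>0$ are fixed and $n\le M^{j-\delta'}$, then $\mathbb E\|G_j-I\|_{\rm op}\to0$.

**Lemma 3.** *If $n=\lceil M^{k+\delta}\rceil$ with $0<\delta<2$, then*

$$\sup_{v\in V,\ \|v\|=1}\bigl|\,\|v\|_n^2-1\bigr|=o(1),\qquad\sup_{j\ge k+2}\mathbb E\|G_j-I\|_{\rm op}\to0.$$

*Proof.* Let $Y(x)$ list the basis of $V$. Since $|Y(x)|^2=\dim V=O(M^k)$, the Chernoff bound applied to $Y(x_m)Y(x_m)^\top$ gives the first claim.

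The Gram matrix bound handles the finitely many $j$ with $k+2\le j<2k+4$. For larger $j$, note that $G_j$ has unit diagonal and off-diagonal entries of second moment $1/B_j$. Bounding by the Frobenius norm gives $\mathbb E\|G_j-I\|_{\rm op}\le n/\sqrt{B_{2k+4}}\to0$. ∎

## B The speed limit for sign-coherent rules

### B.1 Every synapse drives the linear mode

**Lemma 4.** *Let $u$ be a harmonic of odd degree $j\ge3$. For every width, every $\theta$ and every synapse $\nu$,*

$$|\langle\partial_\nu f_\theta,u\rangle|\le C_j\,B_j^{-1/2}\,\|u\|_\infty\,\|P_1\partial_\nu f_\theta\|.$$

*Proof.* We first show that, for all $\gamma>0$,

$$|c_j(\gamma)|\le C\,c_1(\gamma),\qquad|c_j'(\gamma)|\le C\,c_1'(\gamma).\tag{10}$$

The polynomial $Q_j$ is odd and has bounded coefficients, so $|zQ_j(z)|\le Cz^2(1+z^{j-1})$. Let $\chi\ge0$ be even and nonincreasing in $|z|$. Under the probability measure obtained by weighting the law of $z$ by $z^2$, Chebyshev's association inequality shows that $\chi$ and $1+z^{j-1}$ have nonpositive covariance. Therefore

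$$|\mathbb E[\chi(z)\,zQ_j(z)]|\le C\,\mathbb E[\chi(z)z^2]\;\mathbb E[z^2(1+z^{j-1})]\le C'\,\mathbb E[\chi(z)z^2].$$

The choices $\chi(z)=\sigma(\gamma z)/z$ and $\chi(z)=\sigma'(\gamma z)$ give (10).

For a readout synapse, $\partial_\nu f=\sigma_w$ and $\|P_1\sigma_w\|=c_1(\gamma)$. The claim follows from (7) and (10).

For a hidden synapse, $\partial_\nu f=a\,\partial_v\sigma_w$, where $\partial_v$ differentiates in $w$ along a coordinate vector $v$. If $w=0$, this function is linear and the left side vanishes. Otherwise write $v=v_\parallel\hat w+v_\perp$. Differentiating (7) and using Bernstein's inequality gives

$$|\langle\partial_v\sigma_w,u\rangle|\le B_j^{-1/2}\|u\|_\infty\Bigl(|c_j'|\,|v_\parallel|+j\,\frac{|c_j|}{\gamma}\,|v_\perp|\Bigr).$$

Differentiating $P_1\sigma_w=c_1(\gamma)\,\hat w\cdot x$ gives

$$\|P_1\partial_v\sigma_w\|^2=(c_1')^2v_\parallel^2+\frac{c_1^2}{\gamma^2}|v_\perp|^2.$$

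The claim again follows from (10). ∎

### B.2 Proof of Theorem 1

Choose an odd $k'\ge k$ with $\sum_{j=k}^{k'}\bar c_j(1)^2>\epsilon$. Set $p=k'+2$ and $u=\sum_{j=k}^{k'}P_jy$.

**The student must gain overlap with $u$.** By (8) and independence,

$$\mathbb E[\langle f_0,u\rangle^2\mid f_0]\le\|f_0\|^2/B_k\le M^2/B_k\to0.$$

If $\|y-f_T\|^2\le\epsilon$, then $\langle f_T,u\rangle\ge\|u\|(\|u\|-\sqrt\epsilon)$. By Lemma 2, with high probability every such $f_T$ satisfies

$$\langle f_T-f_0,u\rangle\ge c.\tag{11}$$

**Each update gains little overlap.** By Lemmas 2 and 4, with high probability,

$$|\langle\partial_\nu f_\theta,u\rangle|\le CM^{(1-k)/2}\,\|P_1\partial_\nu f_\theta\|\qquad\text{for all }\theta,\nu.$$

These events do not involve the training set or the rule. For $H_t\ge0$ and $\theta\in[\theta_t,\theta_{t+1}]$, summing over synapses gives

$$\sum_\nu(H_t)_{\nu\nu}\langle\partial_\nu f_\theta,u\rangle^2\le CM^{1-k}\operatorname{Tr}(P_1K_{\theta,H_t}P_1)\le CM^{2-k}\Lambda_t,\tag{12}$$

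because $P_1$ has rank $M$.

Put $\Delta_t=\nabla\mathcal L(\theta_t)^\top H_t\nabla\mathcal L(\theta_t)$. Integrate the derivative of $\langle f_\theta,u\rangle$ along the segment, and apply Cauchy–Schwarz with weights $(H_t)_{\nu\nu}$. By (12),

$$|\langle f_{t+1}-f_t,u\rangle|\le CM^{(2-k)/2}\sqrt{\Lambda_t\Delta_t}.$$

Together with (11), this gives

$$\sum_{t<T}\sqrt{\Lambda_t\Delta_t}\ge cM^{(k-2)/2}.\tag{13}$$

**Conclusion.** We have $\Delta_t=\langle r_t,K_{\theta_t,H_t}r_t\rangle_n\le\Lambda_t\|r_t\|_n^2$, with the operator taken on $L^2(\mu_n)$. Substituting in (13) proves (5). Under sufficient decrease, $\kappa\sum_t\Delta_t\le\frac12\|r_0\|_n^2$. Applying Cauchy–Schwarz to (13) then proves (6). ∎

## C Curl descent in wide networks

### C.1 Reduction to the mean kernel

Define the mean readout kernel at initialization, and its action on a vector $e$ of values on the sample:

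$$\bar K(x,x')=\eta N\,\mathbb E[d\,\sigma_w(x)\sigma_w(x')],\qquad(\mathcal Ke)(x)=\frac1n\sum_m\bar K(x,x_m)\,e_m.$$

**Lemma 5.** *Fix inputs of norm at most $\sqrt M$. Let the initial pairs $(w_i,d_i)$ be i.i.d., and let the initial readout satisfy $|a|\le2$. Let $U\ge M$, $N\ge U^4$ and $\zeta=16U^2/\sqrt N$. With probability at least $1-3/U^2$, the following holds for all labels, all $\eta\le U/N$ and all $t$ such that $\sum_{t'\le t}\|r_{t'}\|_n\le U$:*

$$f_{t+1}=f_t+\mathcal Kr_t+\xi_t,\qquad\max(\|\xi_t\|,\|\xi_t\|_n)\le\zeta\|r_t\|_n.\tag{14}$$

*Moreover, $\Lambda_t$ is at most $\zeta$ plus the larger of the operator norms of $\bar K$ on $L^2(\mu)$ and $L^2(\mu_n)$.*

*Proof.* Let $W$ be the hidden weight matrix, and put $F_W(x,x')=N^{-1}\sum_id_i\sigma_{w_i}(x)\sigma_{w_i}(x')$. At initialization, each value of $F_W$ has variance at most $1/N$. By Markov's inequality, with probability at least $1-3/U^2$, the kernel $F_{W_0}$ is within $U/\sqrt N$ of its mean in each of $L^2(\mu\otimes\mu)$, $L^2(\mu\otimes\mu_n)$ and $L^2(\mu_n\otimes\mu_n)$. The rest of the argument is deterministic.

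Update $t'$ moves the readout by at most $\eta\sqrt N\|r_{t'}\|_n$. The total movement up to time $t+1$ is at most $U^2/\sqrt N\le1$, so $|a|\le3$ throughout. Consequently

$$\|W_{t'+1}-W_{t'}\|_F\le3\eta\sqrt M\,\|r_{t'}\|_n.$$

Along the whole polygonal path up to time $t+1$, we therefore have the pointwise bound

$$\eta N\,|F_W-F_{W_0}|\le2U\sqrt{M/N}\,\|W-W_0\|_F\le6U^4N^{-3/2}.$$

Thus $\eta NF_W$ is within $7U^2/\sqrt N$ of $\bar K$ in the three $L^2$ norms. These norms dominate the corresponding operator norms.

The exact change of the output is

$$f_{t+1}(x)-f_t(x)=\eta N\,\langle F_{W_t}(x,\cdot),r_t\rangle_n+\sum_ia_{i,t+1}\bigl[\sigma_{w_{i,t+1}}(x)-\sigma_{w_{i,t}}(x)\bigr].$$

The last sum has absolute value at most $9\eta M\|r_t\|_n\le(9U^2/N)\|r_t\|_n$. This proves (14). The hidden synapses contribute at most $9\eta M$ pointwise to the kernel (2), which gives the bound on the gain. ∎

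### C.2 Spectrum of the mean kernel

For a norm-based sign rule, averaging over $\hat w$ gives

$$\bar K(x,x')=\sum_j\lambda_j\,Y_j(x)\cdot Y_j(x'),\qquad\lambda_j=\frac{\eta N}{B_j}\,\mathbb E[s(\gamma)c_j(\gamma)^2].\tag{15}$$

Put $S=\sum_j|\lambda_j|B_j$, which is finite. Let $n=\lceil M^{k+\delta}\rceil$. Since $\lambda_j=0$ for even $j$, Lemma 3 and Markov's inequality give

$$\sum_{j>k}|\lambda_j|B_j\,\|G_j-I\|_{\rm op}=o(1)\,S.\tag{16}$$

Both sides scale with $\eta$, so this holds for all $\eta$ simultaneously.

We have $\|P_j\mathcal Ke\|^2=\lambda_j^2(B_j/n)\langle e,G_je\rangle_n$, and $|\lambda_j|\le S/B_{k+2}$ for $j>k$. Hence, with high probability, every $e$ satisfies

$$\|P_{>k}\mathcal Ke\|^2\le\frac{2S^2}{nB_{k+2}}\|e\|_n^2,\qquad\|P_k\mathcal Ke\|\le\frac{2S}{B_k}\|e\|_n.\tag{17}$$

The first bound uses (16), and the second uses the first part of Lemma 3.

### C.3 Learning dynamics for all time

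**Proposition 6.** *Let $q\le k$ be odd, $n=\lceil M^{k+\delta}\rceil$ with $0<\delta<2$, and $N^\star\ge M$. Suppose that $\eta N\le M^C$ and*

$$cM^{q-k}\le\lambda_j\le1\ \ (j\le k\text{ odd}),\qquad\sum_{j>k}\lambda_jB_j\ge cM^q,\qquad S\le CM^q.\tag{18}$$

*Let $\lambda_*$ be the smallest $\lambda_j$ with odd $j\le k$. If $N\ge M^p$ with $p$ large enough, then conclusion (a) of Theorem 2 holds with high probability, and*

$$\|f_t-f_0-P_{\le k}r_0\|\le3\vartheta^t+o(1)\qquad\text{for all }t.$$

*Here $0\le\vartheta\le1-\lambda_*/2$, and $\vartheta=o(1)$ if $\lambda_*=1$.*

*Proof.* All statements below hold with high probability.

**Initial residual.** We have $|a|\le2$. By Lemma 2, $\|r_0\|\le\sqrt{\bar\tau_1(1)}+\sqrt{\bar\tau_1(g)}+o(1)$, and the limit is less than $2$. Given $x$ and the hidden weights, $r_0(x)$ is a centered Gaussian of variance at most $2$. So $\mathbb E(\|r_0\|_n^2-\|r_0\|^2)^2\le12/n$, and $\|r_0\|_n\le2$.

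**The kernel on the sample.** On the sample, $\mathcal K=\sum_j\lambda_j(B_j/n)G_j$. Let $A$ be the sum of the terms with $j\le k$. By (16) and (18),

$$\mathcal K=A+\rho\,(I+\mathcal E),\qquad\rho=\frac1n\sum_{j>k}\lambda_jB_j\asymp\frac{M^q}n,\qquad\|\mathcal E\|_{\rm op}=o(1).$$

Note that $\rho/\lambda_*\le CM^k/n\to0$.

Let $\Pi$ be the orthogonal projection onto the sample values of functions in $V$. By Lemma 3, $A$ has the same range as $\Pi$, and its nonzero eigenvalues lie in $[(1-o(1))\lambda_*,\,1+o(1)]$. Thus $\vartheta=\|(I-A)\Pi\|_{\rm op}$ has the stated properties. The spectrum of $\mathcal K$ on the sample lies in $[\rho/2,\,1+o(1)]$.

**Training error and gain.** Apply Lemma 5 with $U$ a fixed power of $M$ exceeding $\max(M,\eta N,8/\rho)$. Choose $p$ so large that $N\ge U^4$ and $\zeta\le\rho/M$. We claim that

$$\|r_{t+1}\|_n\le(1-\rho/4)\|r_t\|_n\qquad\text{for all }t.$$

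If the claim holds at all earlier times, then $\sum_{t'\le t}\|r_{t'}\|_n\le8/\rho\le U$. So (14) applies at time $t$ and gives the factor $1-\rho/2+\zeta\le1-\rho/4$. The claim follows by induction.

The norm of $\bar K$ on $L^2(\mu)$ is $\sup_j|\lambda_j|\le\max(1,S/B_{k+2})=1$ for large $M$. Lemma 5 now gives $\Lambda_t\le1+o(1)$. This proves (a).

**High degrees.** Let $e_t=\sum_{t'<t}r_{t'}$ on the sample, so that $\|e_t\|_n\le8/\rho$. Summing (14) gives

$$f_t-f_0=\mathcal Ke_t+o(1)\tag{19}$$

in both norms. By (17),

$$\|P_{>k}\mathcal Ke_t\|^2\le\frac{CM^{2q}}{nB_{k+2}\,\rho^2}\le\frac{Cn}{B_{k+2}}\to0.$$

**Low degrees.** The function $v_t=P_{\le k}\mathcal Ke_t$ lies in $V$ and has sample values $Ae_t$. On the sample, (19) reads

$$Ae_t=r_0-r_t-\rho e_t-\rho\,\mathcal Ee_t+o(1).$$

The right side is bounded, so $\|\Pi e_t\|_n\le C/\lambda_*$ and $\rho\,\Pi e_t=o(1)$. Also $\rho\,\mathcal Ee_t=o(1)$. Applying $\Pi$ therefore gives

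$$Ae_t=\Pi r_0-\Pi r_t+o(1).\tag{20}$$

By (14), $\Pi r_{t+1}=(I-A)\Pi r_t+O(\rho)$. Hence

$$\|\Pi r_t\|_n\le2\vartheta^t+C\rho/\lambda_*=2\vartheta^t+o(1).$$

It remains to identify $\Pi r_0$. Since $r_0$ is odd, $P_{\le k}r_0\in V$. The function $h=P_{>k}r_0$ is orthogonal to $V$ and independent of the inputs, so

$$\mathbb E\Bigl[\,\Bigl|\frac1n\sum_mY(x_m)h(x_m)\Bigr|^2\ \Big|\ h\Bigr]=\frac{\dim V}{n}\,\|h\|^2=o(1).$$

With Lemma 3, this gives $\Pi r_0=P_{\le k}r_0+o(1)$ on the sample.

Substituting in (20) gives $\|v_t-P_{\le k}r_0\|_n\le2\vartheta^t+o(1)$. Both functions lie in $V$, so Lemma 3 transfers the bound to $L^2(\mu)$, with $3$ in place of $2$. Together with (19) and the high-degree bound, this completes the proof. ∎

## D Choosing the signs

In this section $\gamma=|w|$ with $w\sim\mathcal N(0,g^2I/M)$. The variable $X=\sqrt M(\gamma-g)$ converges in law to $\mathcal N(0,g^2/2)$, and each of its moments is bounded uniformly in $M$.

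### D.1 Signed averages act as derivatives

**Lemma 7.** *Fix an integer $R\ge0$. For large $M$ there is a linear map from $b=(b_0,\dots,b_R)$ to functions $\phi_b$ such that $\|\phi_b\|_\infty\le CM^{R/2}|b|$ and, for every smooth $\psi$,*

$$\Bigl|\,\mathbb E[\phi_b(\gamma)\psi(\gamma)]-\sum_{l=0}^Rb_l\,\psi^{(l)}(g)\Bigr|\le CM^{-1/2}\,|b|\,\|\psi^{(R+1)}\|_\infty.$$

*Moreover, $\sum_j|\mathbb E[\phi_bc_j^2]|\le C|b|$.*

*Proof.* Take $\phi_b=\pi_b(X)\mathbf 1\{|X|\le1\}$, where $\pi_b$ is the polynomial of degree at most $R$ determined by

$$\mathbb E[\phi_bX^l]=l!\,M^{l/2}\,b_l,\qquad0\le l\le R.$$

The matrix of this linear system has entries $\mathbb E[X^{l+l'}\mathbf 1\{|X|\le1\}]$ and converges to a positive definite matrix. This gives existence and the bound on $\phi_b$.

Expand $\psi$ to order $R$ at $g$. The polynomial part contributes exactly $\sum_lb_l\psi^{(l)}(g)$. On the support of $\phi_b$, the remainder is at most $M^{-(R+1)/2}\|\psi^{(R+1)}\|_\infty$. This proves the second bound. For the last, apply it to $\psi=\sum_j\operatorname{sign}(\mathbb E[\phi_bc_j^2])\,c_j^2$ and use (9). ∎

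### D.2 Proofs of Theorem 2 and the Corollary

By Lemma 1, the functions $\bar c_1^{\,2},\bar c_3^{\,2},\dots,\bar c_k^{\,2},\bar\tau_{k+2}$ vanish at $0$ to distinct orders. They are therefore linearly independent. They are also analytic on $(0,\infty)$, so no nontrivial combination has all its derivatives zero at $g$. By finite dimensionality, there is an $R$ for which their vectors of derivatives of orders $0,\dots,R$ at $g$ are linearly independent.

By Lemma 7 and (9), the linear map

$$b\mapsto\bigl(\mathbb E[\phi_bc_1^2],\ \mathbb E[\phi_bc_3^2],\ \dots,\ \mathbb E[\phi_bc_k^2],\ \mathbb E[\phi_b\tau_{k+2}]\bigr)$$

converges to a surjective map. For large $M$ we can thus find $b$ with $|b|\le C$ and

$$\mathbb E[\phi_bc_j^2]=B_j/B_k\quad(j\le k\text{ odd}),\qquad\mathbb E[\phi_b\tau_{k+2}]=1.$$

Set $s=\phi_b/\|\phi_b\|_\infty$ and $\eta_0=B_k\|\phi_b\|_\infty\le M^C$. By (15), $\lambda_j=1$ for all odd $j\le k$, and $\sum_{j>k}\lambda_jB_j=B_k$. By Lemma 7, $S\le CB_k$. Proposition 6 applies with $q=k$ and $\lambda_*=1$. This proves Theorem 2. ∎

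For the Corollary, choose $k$ with $4E_{k+2}<\epsilon$, and apply Theorem 2 with $g=\delta=1$. By Lemma 2, for all $t\ge1$,

$$\|y-f_t\|\le\|P_{>k}y\|+\|P_{>k}f_0\|+o(1)=2\sqrt{E_{k+2}}+o(1)<\sqrt\epsilon.$$

By (3), for small $\epsilon$ there is an odd $k_0\ge c'\log^2(1/\epsilon)$ with $E_{k_0}>\epsilon$, where $c'$ is absolute. Theorem 1 at degree $k_0$ gives the lower bound, since $\|f_0\|\le1$ with high probability. ∎

### D.3 Proof of Theorem 3

Put $R=(q-1)/2$. For smooth $\psi$, let $\mathcal W(\psi)$ be the Wronskian at $g$ of the $R+1$ functions $\bar c_1^{\,2},\bar c_3^{\,2},\dots,\bar c_{q-2}^{\,2},\psi$. When $q=1$, this is $\psi(g)$.

**Choice of $g_0$.** Suppose that smooth functions have leading terms $A_i\gamma^{e_i}$ at $0$, with $A_i>0$ and distinct integers $e_i\ge0$, for $0\le i\le R$. By Taylor's theorem and the Vandermonde determinant, their Wronskian is

$$(1+O(\gamma))\;\gamma^{\sum_ie_i-R(R+1)/2}\prod_iA_i\prod_{i<i'}(e_{i'}-e_i).$$

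By Lemma 1 there is thus a $g_0$, depending only on $k$, such that for $0<g<g_0$ and every odd $q\le k$,

$$\mathcal W(\bar c_j^{\,2})>0\ \ (q\le j\le k,\ j\text{ odd}),\qquad\mathcal W(\bar\tau_{k+2})>0,\qquad\mathcal W(1)\ne0.\tag{21}$$

**Upper bound.** Since $\mathcal W(\bar c_q^{\,2})\ne0$, Lemma 7 shows that for large $M$ there is a unique $b\in\mathbb R^{R+1}$ with

$$\mathbb E[\phi_bc_j^2]=B_j/B_q\qquad(j\le q\text{ odd}).$$

The right sides converge to $(0,\dots,0,1)$, so $b$ converges. By Cramer's rule, its limit $\bar b$ satisfies

$$\sum_l\bar b_l\,\psi^{(l)}(g)=\mathcal W(\psi)/\mathcal W(\bar c_q^{\,2}).$$

Set $s=\phi_b/\|\phi_b\|_\infty$ and $\eta N=B_q\|\phi_b\|_\infty$. Then $\lambda_j=1$ for odd $j\le q$. By (21), $\lambda_j\asymp M^{q-j}$ for odd $j$ with $q<j\le k$, and $\sum_{j>k}\lambda_jB_j\asymp M^q$. Lemma 7 gives $S\le CM^q$. Thus (18) holds.

Since $\mathcal W(1)\ne0$ and $R<2\beta$, for large $M$ we have

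$$|1-2\alpha|=\frac{|\mathbb E\phi_b|}{\|\phi_b\|_\infty}\ge cM^{-R/2}\ge M^{-\beta}.$$

By Proposition 6 and Lemma 2, the run is stable and

$$\|y-f_t\|\le\sqrt{E_{k+2}}+3(1-cM^{q-k})^t+o(1).$$

Since $\epsilon>E_{k+2}$, this proves (a). Plain gradient descent, with $s\equiv1$ and $\eta N=M$, satisfies (18) with $q=1$ by Lemma 1. It therefore attains the first phase.

**Lower bound.** If $q=k$, it suffices to note that $f_0=0$ has test error $E_1+o(1)>\epsilon$. Assume $q<k$. Then $R=\lfloor2\beta\rfloor$, so $\beta<(R+1)/2$.

Let $s$ be a rule with $|\mathbb E\,s(\gamma)|\ge M^{-\beta}$. Put $b_l=\mathbb E[s(\gamma)(\gamma-g)^l]/l!$ for $0\le l\le R$, so that $|b|\ge|b_0|\ge M^{-\beta}$. For every $\psi$ of the form in (9), Taylor's theorem gives

$$\mathbb E[s\psi]=\sum_{l=0}^Rb_l\,\psi^{(l)}(g)+O(M^{-(R+1)/2}).$$

The remainder is $o(|b|)$, uniformly over these $\psi$. Using (9) for the first inequality below and $\mathcal W(\bar c_q^{\,2})\ne0$ for the second, we obtain

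$$\sum_j|\mathbb E[sc_j^2]|\le C|b|,\qquad|\mathbb E[sc_{j_0}^2]|\ge c|b|\quad\text{for some odd }j_0\le q.\tag{22}$$

Because the readout starts at zero, the initial kernel (2) is $K=\eta\sum_id_i\,\sigma_{w_i}\otimes\sigma_{w_i}$. Hence

$$\operatorname{Tr}(P_{j_0}KP_{j_0})=\eta\sum_id_i\,c_{j_0}(|w_i|)^2.$$

If $N\ge M^{2\beta+1}$, Chebyshev's inequality and (22) show that, with high probability, this trace has absolute value at least $c\,\eta N|b|$ for every $\eta$. Stability bounds it by $\Lambda B_q$. Every stable run therefore has $\eta N|b|\le CM^q$, and so

$$S\le CM^q,\qquad\eta N\le CM^{q+\beta}.$$

Consider a stable run of length $T\le M^{k-q}$. Apply Lemma 5 with $U=M^{k+\beta+1}$, taking $p$ so large that $N\ge U^4$ and $\zeta\le M^{-k}$. By (14) and (17), each update changes $P_{\ge k}f$ by at most $CM^{q-k}$ in norm. Thus

$$\|P_{\ge k}f_T\|\le CTM^{q-k}.$$

On the other hand, by Lemma 2, test error at most $\epsilon$ requires

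$$\|P_{\ge k}f_T\|\ge\sqrt{E_k}-\sqrt\epsilon-o(1).$$

Therefore $T\ge cM^{k-q}$. None of the events used depends on $\eta$. This proves (b). ∎

### D.4 Balance and alignment of the one-update rule

Take the rule of Theorem 2 with $k\ge3$ and zero initial readout. Since $\lambda_k=1$, equation (15) gives $\eta_0\ge B_k$. Since $\lambda_1=1$, it gives $\mathbb E[sc_1^2]=M/\eta_0\to0$. The bounded variable $c_1(\gamma)^2$ converges in probability to a positive constant. Hence $\mathbb Es\to0$ and $\alpha\to1/2$.

At $t=0$, the cosine between the update and the negative gradient is

$$\frac{\sum_id_i\langle y,\sigma_{w_i}\rangle_n^2}{\sum_i\langle y,\sigma_{w_i}\rangle_n^2}.$$

The numerator has absolute value at most $\Lambda_0\|y\|_n^2/\eta\le CN/B_k$.

Given the data, the terms of the denominator are i.i.d. and at most $\|y\|_n^2\le4$. Keeping only degree one in the kernel expansion shows that their mean is at least $M^{-1}\,\mathbb E[c_1^2]\,|\langle y,x\rangle_n|^2$. This is at least $c/M$, because $n\gg M$ implies $|\langle y,x\rangle_n|^2=\|P_1y\|^2+o(1)$. For $N\ge M^3$, the denominator is thus at least $cN/M$ with high probability. The cosine is $O(M^{1-k})$. ∎

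## E Structured inputs: proof of Theorem 4

Let $h(w)=(\sigma(w\cdot x_m))_{m\le n}$. We first show that a symmetric matrix $\Omega$ with $h(w)^\top\Omega h(w)=0$ for all $w\in\mathbb R^M$ must be zero.

By analytic continuation, the identity holds on $\mathbb C^M$ outside the hyperplanes $w\cdot x_m\in i\pi(\frac12+\mathbb Z)$. Fix $m\ne m'$, and consider the affine subspace

$$w\cdot x_m=w\cdot x_{m'}=i\pi/2.$$

Every other form $w\cdot x_{m''}$ is nonconstant on it, since any three inputs are linearly independent. The subspace therefore contains a point $w^\circ$ at which all other entries of $h$ are holomorphic.

Given nonzero reals $A,A'$, choose $v$ with $v\cdot x_m=1/A$ and $v\cdot x_{m'}=1/A'$. Evaluate the identity at $w^\circ+tv$, multiply by $t^2$ and let $t\to0$. Since $\tanh(i\pi/2+t)=1/t+O(t)$, we obtain

$$\Omega_{mm}A^2+2\Omega_{mm'}AA'+\Omega_{m'm'}A'^2=0.$$

This holds for all nonzero $A,A'$, so the three coefficients vanish. Hence $\Omega=0$.

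The Gaussian law of $w$ has full support, so $\mathbb E(h^\top\Omega h)^2>0$ for every symmetric $\Omega\ne0$. The linear map $\Omega\mapsto\mathbb E[(h^\top\Omega h)\,hh^\top]$ is therefore positive definite on symmetric matrices, and hence invertible. Choose $\Omega$ with image $nI$, and set

$$\eta_0=\sup_{w\in\mathbb R^M}|h(w)^\top\Omega h(w)|<\infty,\qquad s(w)=h(w)^\top\Omega h(w)/\eta_0.$$

Then $\mathcal K=I$ on the sample.

Apply Lemma 5 with $U=N^{1/8}$, so that $\zeta=16N^{-1/4}$. For large $N$ we have $U\ge\max(M,\eta_0,2)$ and $\zeta\le1/2$. As long as the accumulated residual is at most $U$, equation (14) gives $\|r_{t+1}\|_n\le\zeta\|r_t\|_n$. Since $\|r_0\|_n\le1$, induction shows that the accumulated residual never exceeds $2$. The bound thus holds for all $t$. The event of Lemma 5 does not depend on the labels, and its probability tends to one. ∎
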